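# The Signal Power Needed to Identify a Subgraph in an Unknown Background

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectral methods locate an anomalous subgraph by subtracting a graph's expected adjacency matrix and examining the residuals. The signal power is then the spectral norm $\lambda$ of the subgraph, and in a dense graph on $N$ vertices it must exceed about $\sqrt N$. In practice the expected value is unknown. We determine the power needed when no model for it is available. The background has an arbitrary unknown matrix of edge probabilities, and the signal raises these probabilities on about $N_S$ randomly located vertices. We give a polynomial-time algorithm that lists a nearly exact copy of the signal's vertex set whenever $\lambda^3$ exceeds $N_SN$ by a polylogarithmic factor. For dense backgrounds, improving this condition by any power of $N$ would solve a planted sparse vector problem in a range where low-degree tests fail. Assuming that problem is hard, an unknown background therefore moves the computational threshold from $N^{1/2}$ to $(N_SN)^{1/3}$.

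**Index Terms**—Graph theory, residuals analysis, model mismatch, planted dense subgraph, semidefinite programming

## I. Introduction

Analysts of social, biological and computer networks often look for a small group of entities that interact more than they should. How much they should interact is seldom known. Real networks have communities, latent geometry and uneven degrees, and any of these can be stronger than the group being sought.

Miller, Beard, Wolfe and Bliss [1] cast this search as a signal processing problem. They analyze the residuals matrix $A-\mathbb E[A]$, and they measure both signal and noise power by the spectral norm. Their experiments also expose the main obstacle to using this framework across applications. When an R-MAT background is fitted with a rank-1 model, the unmodeled structure produces large eigenvalues, and a signal whose eigenvalue falls among them is harder to find. A richer model removes that particular structure, but it leaves the same difficulty for the next network.

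This paper asks how much signal power suffices for *every* background. The background may have polynomially many eigenvalues as large as the signal's, and it may contain sets much denser than the signal. Our only structural assumption is that the location of the signal is random and independent of the background.

The answer has a simple form. Suppose that background edge probabilities are at most $p$, and that the signal adds $q\le p$ to them. With a known background, the signal-to-noise ratio $\lambda^2/(pN)$ must exceed a constant. With an unknown background, it suffices that this ratio exceed $p/q$, up to logarithmic factors. For dense backgrounds we give a matching conditional lower bound.

Section II defines the problem, and Section III reviews earlier work. Section IV states the main results. Section V describes the algorithm, and Section VI lists open questions. Proofs are given in the appendices.

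## II. Problem Model

### A. Definitions and Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, also for matrices. The entrywise square of $x$ is $x^{\circ2}$, and $\preceq$ is the positive semidefinite order. We identify $a\otimes b$ with the matrix $ab^T$.

Let $L=\log N$. The symbol $\tilde O(x)$ denotes a quantity of magnitude at most $xL^c$ for large $N$, where $c$ is an absolute constant. "With high probability" means with probability $1-o(1)$ as $N\to\infty$, uniformly over backgrounds. Spectral decompositions are treated as exact operations.

### B. The Subgraph Identification Problem

The parameters $0<q\le p\le1/2$ and $0<\rho<1/2$ are known and may depend on $N$. The background is an arbitrary symmetric matrix $P=\{p_{jl}\}$ with entries in $[0,p]$. It is not revealed to the algorithm.

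After $P$ is fixed, each of the $N$ vertices joins the signal set $V_S$ independently with probability $\rho$. We then observe an undirected graph whose adjacency matrix $A=\{a_{jl}\}$ has independent entries for $j<l$, with

$$\Pr[a_{jl}=1\mid V_S]=p_{jl}+q\,\mathbf 1\{j,l\in V_S\}.\tag{1}$$

In the terminology of [1], this is the union of a Bernoulli background and a Bernoulli foreground, where the matrix $\widehat A$ of new edges has mean $q$ within $V_S$. We set

$$N_S=\rho N,\qquad \lambda=qN_S.$$

Thus $\lambda$ is, asymptotically, the spectral norm of $\mathbb E[\widehat A\mid V_S]$.

An algorithm *identifies* the subgraph if, for every $P$, it outputs with high probability a list of sets that includes some $\widehat V$ with $|\widehat V\triangle V_S|=o(N_S)$. A list is unavoidable, because $P$ may itself contain a cluster drawn from the same distribution as the signal. A polynomial-time algorithm must still reduce the exponentially many candidates to polynomially many.

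## III. Related Work

When $P$ is known and $\lambda^2$ exceeds $pN$ by a polylogarithmic factor, the principal eigenvector of $A-P$ identifies the subgraph. This follows from standard perturbation bounds such as [1, Thm. 3]. For constant $P$, Schramm and Wein [2] give low-degree evidence that this order is optimal. Inhomogeneous backgrounds have been studied when $P$ is known or has rank one [3], [4].

Feige [5] proposed planting a clique at a random location in an arbitrary graph. The closest earlier work is that of Agrimonti, Bressan and d'Orsi [6] on this model. If the maximum degree is bounded away from $N$ by a constant fraction and the planted clique has $cN$ vertices, they find a clique of size $(c/3)^{O(1/c)}N$. Our signal is a weak cluster, so the models are not formally comparable, but we allow both $N_S/N$ and $q$ to be polynomially small.

Cliques of size near $\sqrt N$ can be found in the semirandom model, where the edges leaving the clique are random [7]. They can also be found in dense random intersection graphs [8]. Both results use distributional assumptions on the background.

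Finding a sparse vector in a *random* subspace is treated in [9], [10]. Our lower bound starts from that problem, and its low-degree calculation follows Mao and Wein [10].

The algorithm borrows three ideas.

- Planting extra copies of a signal, so that the true one is exchangeable with them, was used for hardness reductions by Dughmi [11].
- Controlling third moments through the norm of a sum of Kronecker products comes from [12], [13].
- Gaussian rounding under spectral constraints comes from [14], [15].

## IV. Power Metrics Without a Background Model

### A. Sufficient Power

Our main result is the following theorem, which is proved in Appendices A–C.

**Theorem 1.** *There are an absolute constant $C$ and a randomized polynomial-time algorithm that identifies the subgraph whenever $\rho\le L^{-C}$ and*

$$\lambda^3\ \ge\ p^2N_SN\,L^{C}.\tag{2}$$

Condition (2) is equivalent to $\lambda^2/(pN)\ge(p/q)L^C$. It does not involve the rank, spectrum or degrees of $P$. When $q$ is comparable to $p$, ignorance of the background costs only logarithmic factors. For more diffuse signals, the required ratio grows by the factor $p/q$.

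### B. Necessary Power

In the *hidden direction problem*, we observe $z_1,\dots,z_N\in\mathbb R^m$. Under $\mathcal H_0$ they are independent standard Gaussian vectors. Under $\mathcal H_1$, a unit vector $\theta$ is drawn uniformly and

$$z_j=\big(\sqrt{1-\delta^2}\,y_j+\delta g_j\big)\theta+z_j^\perp,\qquad y_j=\frac{s_j-\rho}{\sqrt{\rho(1-\rho)}}.\tag{3}$$

Here $s_j$ is Bernoulli$(\rho)$, $g_j$ is standard normal, and $z_j^\perp$ is standard Gaussian in $\theta^\perp$, all independently. This is a planted sparse vector problem. We take $\delta=N^{-4}$. Some noise is needed because lattice reduction can solve noiseless instances [16].

**Theorem 2.** *Fix $\varepsilon>0$. Suppose that $\rho\to0$, $\lambda^2\ge pN$ and*

$$\lambda^3\le p^3N_SN^{1-\varepsilon},$$

*and let $m=\lfloor(p/(q\rho L))^2\rfloor$.*

*(a) A polynomial-time algorithm that identifies the subgraph yields a polynomial-time test for the hidden direction problem with vanishing error probabilities.*

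*(b) For $D\le N^{\varepsilon/2}$, the projection of that problem's likelihood ratio onto polynomials of degree at most $D$ has $L^2(\mathcal H_0)$ norm $1+o(1)$.*

The proof is in Appendix D. Part (b) is the usual form of evidence for computational hardness. It does not prove hardness, and such evidence has counterexamples in other settings [17]. Our lower bound is therefore conditional, while Theorem 1 is unconditional.

To compare the theorems, take $p$ constant and $N_S=N^\beta$ with $1/2<\beta<1$. With a known background, $\lambda=N^{1/2+o(1)}$ suffices. With an unknown background, the two theorems meet at

$$\lambda=N^{(1+\beta)/3+o(1)}.$$

Subject to the hardness assumption, the spectral norm alone is then no longer an adequate power metric. Of two clusters with equal spectral norm, the smaller can be easy to identify while the larger is hard.

## V. Identification Algorithm

A cluster's eigenvalue does not distinguish it from the background. Like the $L_1$ norm method of [1], our algorithm uses the shape of its eigenvector. The relevant property is that an indicator vector equals its own entrywise square.

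After discarding at most three vertices, we split the vertex set into classes $V_1,\dots,V_4$ of size $n=N/4$. Set

$$k=\rho n,\quad \kappa=k(1-\rho),\quad M=\Big\lceil\Big(\frac{Lp}{q\rho}\Big)^2\Big\rceil,\quad \alpha=L^{-2},\quad \eta=L^{-1/2}.$$

### A. Decoy Clusters

Let $S_1=V_S$. Draw independent sets $S_2,\dots,S_M$ with the same distribution, and let $s_{ij}=\mathbf 1\{j\in S_i\}$. Generate a new adjacency matrix $Y$ by including each edge $jl$ independently with probability

$$p+\alpha\Big(a_{jl}+q\sum_{i=2}^Ms_{ij}s_{il}-qM\rho^2\Big),\tag{4}$$

truncated to $[0,1]$. Without truncation, averaging over $a_{jl}$ turns (4) into

$$p+\alpha\Big(p_{jl}+q\sum_{i=1}^Ms_{ij}s_{il}-qM\rho^2\Big).\tag{5}$$

This expression is symmetric in all $M$ sets. The remaining steps use only $Y$, so it is enough for them to find most of the sets. The number $M$ is chosen so that the clusters together dominate $P$ in Frobenius norm.

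### B. Principal Subspaces

Let $J=I-\mathbf 1\mathbf 1^T/n$. From the block $Y_{ab}$ between $V_a$ and $V_b$, form the residuals

$$B_{ab}=JY_{ab}J/(\alpha q\kappa).$$

Let $Q$ project onto the left singular vectors of $B_{13}$ with singular value at least $1/2$. Define $Q'$ from $B_{24}$ in the same way. Let $\widehat B$ be a best rank-$M$ approximation of $B_{12}$ in Frobenius norm.

### C. Semidefinite Program

For a symmetric operator $T$ on $\mathbb R^{V_1}\otimes\mathbb R^{V_2}$, let $d(T)$ be its diagonal, arranged as an $n\times n$ matrix. Let $\operatorname{tr}_1T$ and $\operatorname{tr}_2T$ be its partial traces. We find $T$ and an $n\times n$ matrix $Z$ satisfying

$$
\begin{gathered}
T=(Q\otimes Q')T(Q\otimes Q'),\qquad \operatorname{tr}T\le2M,\\
0\preceq T\preceq(1+\eta)I,\qquad \operatorname{tr}_1T,\ \operatorname{tr}_2T\preceq(1+\eta)I,\\
\|\kappa J(d(T)-Z)J-\widehat B\|_F\le\eta\sqrt M,\qquad \|Z\|_1\le\frac{qM}{pL^3}.
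\end{gathered}\tag{6}
$$

The last line asks that entrywise squares of vectors in the two subspaces reproduce the residuals.

Let $v_i$ and $v_i'$ be the unit-normalized indicators of $S_i\cap V_1$ and $S_i\cap V_2$, and let $\omega_i=v_i\otimes v_i'$.

**Theorem 3.** *Under the hypotheses of Theorem 1, the following holds with high probability. Program (6) is feasible, and every feasible $T$ satisfies $\omega_i^TT\omega_i\ge1-\sqrt\eta$ for all but at most $4\sqrt\eta M$ indices $i$.*

The proof is in Appendix B.

### D. Rounding

Draw a centered Gaussian matrix with covariance $T$, and let $a,b$ be its top left and right singular vectors. Then, $\lceil L\rceil$ times, replace $a,b$ by the top singular vectors of $T(a\otimes b)$. Record the vertices at which $a$ or $b$ has magnitude at least $1/(2\sqrt k)$.

Repeating this a polynomial number of times gives a list of candidates for $V_S\cap(V_1\cup V_2)$. Exchanging the roles of the classes gives a list for $V_S\cap(V_3\cup V_4)$. The algorithm outputs all unions of one set from each list.

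## VI. Conclusion

A randomly located cluster can be identified in polynomial time with no model of the background. In dense graphs, a power of $(N_SN)^{1/3}$ suffices up to logarithmic factors, and this exponent is conditionally optimal.

Several questions remain. For sparse backgrounds, the bounds on $\lambda^3$ in Theorems 1 and 2 differ by a factor of $p$. The decoy step uses the uniform increase in (1), so signals of unknown topology need another idea. Finally, the running time is a large polynomial, and a practical method at the same threshold would be valuable.

## Appendix A: Properties of the Principal Subspaces

Define

$$\mu=\frac{pn}{(qk)^2},\qquad \nu=\frac{\mu p}{q}.$$

The hypotheses of Theorem 1 give

$$\mu\le\nu\le4L^{-C},\quad \frac Mn\le L^2\mu,\quad L\le\rho\sqrt M\le\frac{2Lp}q,\quad k\ge\sqrt n,\quad pn\ge L^2.\tag{7}$$

The exponents hidden in $\tilde O$ will not depend on $C$. We choose $C$ last, so that each quantity of the form $\tilde O(\rho+\sqrt\nu)$ below is at most $L^{-4}$.

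We use three concentration bounds. For matrices of polynomial dimension whose summands have norm at most $R$, each holds with probability at least $1-N^{-10}$.

- *Bernstein* [18, Thm. 6.1.1]. If the $F_i$ are independent and centered, and both $\|\sum\mathbb EF_iF_i^T\|$ and $\|\sum\mathbb EF_i^TF_i\|$ are at most $\sigma^2$, then $\|\sum F_i\|=O(\sigma\sqrt L+RL)$.
- *Chernoff* [18, Thm. 5.1.1]. If the $F_i\succeq0$ are independent, then $\|\sum F_i\|=O(\|\sum\mathbb EF_i\|+RL)$.
- *Random permutations* [19, Cor. 10.3]. Let $(F_{ih})_{i,h\le M}$ be fixed symmetric matrices, let $\sigma^2=\|\sum F_{ih}^2\|/M$, and let $\pi$ be a uniform permutation. Then $\sum_iF_{i\pi(i)}$ is within $O(\sigma\sqrt L+RL)$ of its mean.

Sometimes a summand obeys its norm bound only outside an event of probability $N^{-\omega(1)}$. We set it to zero on that event. All our summands are polynomially bounded, so this changes the means negligibly.

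By Bernstein's inequality, with high probability every pair $j\ne l$ satisfies

$$\Big|\sum_is_{ij}s_{il}-M\rho^2\Big|=O(L^{3/2}p/q).$$

On this event, (4) lies in $[0,1]$ and (5) lies in $[0,2p]$. At a cost of $o(1)$ in total variation, we may therefore assume that, given the sets, $Y$ has independent entries with probabilities (5), truncated to $[0,1]$. We do so through Appendix C. The sets are then exactly exchangeable.

Let $X$ be the $n\times M$ matrix with columns $x_i=(s_{ij}-\rho)_{j\in V_1}$. Put $U=X/\sqrt\kappa$ and $\bar U=JU$, with columns $u_i$ and $\bar u_i$. Single and double primes denote the same objects on $V_2$ and $V_3$. On the event above,

$$B_{13}=K+\bar U\bar U''^T+W,\qquad K=JP_{13}J/(q\kappa),\tag{8}$$

where $W$ is the centered and scaled sampling noise. The other blocks decompose likewise. The matrix $K$ is deterministic, its entries have magnitude at most $2p/(q\kappa)$, and $\|K\|_F\le2\sqrt M/L$. Finally, let $\Gamma=XX'^T$.

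**Lemma 1.** *With high probability, the following hold in all classes and blocks.*

*(a) Every $|S_i\cap V_1|$ is $k+\tilde O(\sqrt k)$. Every row of $X$ has squared norm $O(M\rho)$ and sum $\tilde O(\sqrt{M\rho})$.*

*(b) Each of $\|U^TU-I\|$, $\|U-\bar U\|$, $\|W\|$, $\|Ku_i''\|$ and $\|K^Tu_i\|$ is $\tilde O(\sqrt\mu)$.*

*(c) $\|\Gamma\|_\infty=O(L^{3/2}p/q)$ and $\|\Gamma-J\Gamma J\|_\infty=\tilde O(\sqrt\mu)$.*

*Proof.* All parts follow from Bernstein's inequality and (7). Part (a) is immediate.

For (b), the rows of $U$ are independent, with covariance $I/n$ and squared norm $O(M/n)$. This bounds $U^TU-I$. Next, $\|U-\bar U\|^2=\|U^T\mathbf 1\|^2/n=\tilde O(M/n)$. The unscaled noise has entry variances at most $2p$, and hence norm $\tilde O(\sqrt{pn})$. Each entry of $Ku_i''$ and $K^Tu_i$ is $\tilde O(p/(qk))$.

For (c), each entry of $\Gamma$ is a sum of $M$ bounded centered terms of variance at most $\rho^2$. Conditioning on $X'$, each row mean of $\Gamma$ is $\tilde O(\sqrt{M\rho k}/n)=\tilde O(\sqrt\mu)$. The same holds for column means. ∎

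The next lemma shows that $Q$ nearly contains every cluster. It also bounds $Q$ by a deterministic matrix plus a matrix that depends only on the clusters.

**Lemma 2.** *There is a deterministic matrix $H$, with $0\preceq H\preceq I$ and $H_{jj}=O(\mu)$, such that with high probability $Q\mathbf 1=0$, $\max_i\|u_i-Qu_i\|=\tilde O(\sqrt\mu)$, and*

$$Q\preceq O(1)\,(H+UU^T)+\tilde O(\mu)I.\tag{9}$$

*Proof.* Write $B=B_{13}$. Since $B=JB$, we have $Q\mathbf 1=0$.

Let $Q''$ be the corresponding projector onto right singular vectors. Then $(I-Q)B=B(I-Q'')$ has norm at most $1/2$. By Lemma 1(b), both $B\bar u_i''-\bar u_i$ and $B^T\bar u_i-\bar u_i''$ have norm $\tilde O(\sqrt\mu)$. Hence

$$\|(I-Q)\bar u_i\|\le\tfrac12\|(I-Q'')\bar u_i''\|+\tilde O(\sqrt\mu),$$

and the same holds with the two sides exchanged. Combining these inequalities proves the second claim.

Let $E$ project onto the left singular vectors of $K$ with singular value greater than 1. Set $H=E+(I-E)KK^T$. Then $H\preceq I$ and $H\preceq KK^T$, so $H_{jj}=O(\mu)$.

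For any vector $z$, put $z_0=(I-E)z$. The definition of $Q$ gives $\|Qz_0\|\le2\|B^Tz_0\|$. Using (8) and $\|U\|,\|\bar U''\|\le2$, we obtain

$$\|Qz\|\le9\|Ez\|+2\|K^Tz_0\|+4\|U^Tz\|+\tilde O(\sqrt\mu)\|z\|.$$

Since $z^THz=\|Ez\|^2+\|K^Tz_0\|^2$, squaring gives (9). ∎

Let $D_i=\operatorname{diag}(x_i)$ and $w_i=Qv_i$, and define

$$R_i=QD_iQ-w_iw_i^T.$$

**Lemma 3.** *With high probability, $\sum_iw_iw_i^T\preceq2I$ and*

$$\max_i\|R_i\|=\tilde O(\rho+\mu),\qquad \Big\|\sum_iR_i\Big\|=\tilde O(\sqrt{M\rho}),\qquad \Big\|\sum_iR_i^2\Big\|=\tilde O(\rho+\nu)\sqrt M.$$

*Proof.* Since $Q\mathbf 1=0$, we have $w_i=(\kappa/|S_i\cap V_1|)^{1/2}Qu_i$. Lemma 1 gives the first claim. It also gives the bound on $\sum_iR_i$, because $\|\sum_iD_i\|=\|X\mathbf 1\|_\infty$.

To bound $R_i$, let $\Pi_i=\operatorname{diag}(\mathbf 1_{S_i\cap V_1})-v_iv_i^T$. This is a projector with $\Pi_iu_i=0$, and $R_i=Q\Pi_iQ-\rho Q$. Put $H_i=H+\sum_{h\ne i}u_hu_h^T$. By (9),

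$$\|Q\Pi_iQ\|=\|\Pi_iQ\Pi_i\|\le O(1)\,\big\|H_i^{1/2}\operatorname{diag}(\mathbf 1_{S_i\cap V_1})H_i^{1/2}\big\|+\tilde O(\mu).$$

The matrix $H_i$ is independent of $S_i$, and it has norm $O(1)$ and diagonal $\tilde O(\mu)$. Given $H_i$, the matrix on the right is a sum of independent rank-one terms of norm $\tilde O(\mu)$, with mean $\rho H_i$. The Chernoff bound gives $\|R_i\|=\tilde O(\rho+\mu)$.

For the last claim, we have $\sum_iR_i^2\preceq2Q(\sum_iD_iQD_i)Q+4I$. We substitute (9) for the inner $Q$ and bound the three resulting terms.

The identity term contributes $\tilde O(M\rho\mu)$, by Lemma 1(a).

The matrices $D_iHD_i$ are independent and have norm at most 1. Each has a diagonal mean with entries $O(\rho\mu)$. By the Chernoff bound, their sum has norm $O(M\rho\mu+L)$.

The remaining term is $\sum_iD_iUU^TD_i=(XX^T)^{\circ2}/\kappa$. If $\xi_j$ is the $j$th row of $X$, then $(XX^T)^{\circ2}$ is the Gram matrix of the vectors $\xi_j\otimes\xi_j$. Because $Q\mathbf 1=0$, we may replace these by their centered versions $\zeta_j$. Therefore

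$$\|Q(XX^T)^{\circ2}Q\|\le\Big\|\sum_j\zeta_j\zeta_j^T\Big\|.$$

The coordinates of $\xi_j$ are independent and centered, so for every matrix $F$,

$$\operatorname{Var}(\xi_j^TF\xi_j)\le\rho\sum_iF_{ii}^2+\rho^2\sum_{i<h}(F_{ih}+F_{hi})^2\le\rho\|F\|_F^2.$$

Thus $\mathbb E\zeta_j\zeta_j^T\preceq\rho I$. Also $\|\zeta_j\|^2=O(M^2\rho^2)$. The Chernoff bound gives $O(k+M^2\rho^2L)$, which becomes $\tilde O(1+M\rho\mu)$ after division by $\kappa$.

Altogether, $\|\sum_iR_i^2\|=\tilde O(1+M\rho\mu)$. By (7), this is $\tilde O(\rho+\nu)\sqrt M$. ∎

Lemmas 2 and 3 apply equally to the primed objects built from $B_{24}$.

## Appendix B: Proof of Theorem 3

The following estimate is the core of the proof. Its error term $\nu=4p^2N_SN/\lambda^3$ is the source of condition (2).

**Lemma 4.** *With high probability,*

$$\Big\|\sum_iQD_iQ\otimes Q'D_i'Q'-\sum_iw_iw_i^T\otimes w_i'w_i'^T\Big\|=\tilde O(\rho+\nu).$$

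*Proof.* The difference equals

$$\sum_iw_iw_i^T\otimes R_i'+\sum_iR_i\otimes w_i'w_i'^T+\sum_iR_i\otimes R_i'.$$

The first sum lies between $\pm\max_i\|R_i'\|\sum_iw_iw_i^T\otimes I$, so its norm is $\tilde O(\rho+\mu)$. The second is bounded in the same way.

The sequence $(R_i)$ depends only on the memberships and edges in $V_1\cup V_3$. The sequence $(R_i')$ depends only on those in $V_2\cup V_4$. The two sequences are independent, and each is exchangeable. The third sum therefore has the same distribution as $\sum_iR_i\otimes R'_{\pi(i)}$, where $\pi$ is an independent uniform permutation.

Condition on both sequences and apply Lemma 3. The mean is $M^{-1}(\sum_iR_i)\otimes(\sum_iR_i')$, which has norm $\tilde O(\rho)$. The summands have norm $\tilde O((\rho+\mu)^2)$, and

$$\sigma^2=\frac1M\Big\|\sum_iR_i^2\Big\|\,\Big\|\sum_iR_i'^2\Big\|=\tilde O((\rho+\nu)^2).$$

The bound for random permutations proves the lemma. ∎

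Let $\Psi=\bar U\bar U'^T=J\Gamma J/\kappa$. By Lemma 1(b), $\|\Psi\|_F^2=(1+\tilde O(\sqrt\mu))M$.

Write $B_{12}=K+\Psi+W$ as in (8). The matrix $\Psi$ has rank at most $M$, so the optimality of $\widehat B$ gives $\|\widehat B-\Psi\|_F^2\le2\langle\widehat B-\Psi,K+W\rangle$. Since $\widehat B-\Psi$ has rank at most $2M$,

$$\|\widehat B-\Psi\|_F\le2\|K\|_F+2\sqrt{2M}\,\|W\|=O(\sqrt M/L).\tag{10}$$

*Feasibility.* Write $Qu_i=u_i+e_i$, and take

$$T^*=\sum_i(Qu_i\otimes Q'u_i')(Qu_i\otimes Q'u_i')^T.$$

The norms of $T^*$ and of its partial traces are at most $\|U\|^2\|U'\|^2=1+\tilde O(\sqrt\mu)$. Its trace is at most $M$ times this number. Hence the first two lines of (6) hold.

Let $f_i$ be twice the entrywise product of $u_i$ and $e_i$. Then $(Qu_i)^{\circ2}=u_i^{\circ2}+f_i+e_i^{\circ2}$. Lemma 2 gives

$$\|f_i\|=\tilde O(\sqrt{\mu/\kappa}),\qquad \|f_i\|_1=\tilde O(\sqrt\mu),\qquad \|e_i^{\circ2}\|_1=\tilde O(\mu).$$

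Define $Z^*$ by

$$d(T^*)-Z^*=\sum_i\Big[u_i^{\circ2}(u_i'^{\circ2})^T+f_i(u_i'^{\circ2})^T+u_i^{\circ2}f_i'^T\Big].$$

Each term of $Z^*$ is $f_if_i'^T$ or has a factor $e_i^{\circ2}$ or $e_i'^{\circ2}$. Thus

$$\|Z^*\|_1=\tilde O(\mu)M=\tilde O(\nu)\,qM/p,$$

as (6) requires.

The entries of $x_i$ take only two values, which gives

$$u_i^{\circ2}=(1-2\rho)\,u_i/\sqrt\kappa+\mathbf 1/n.$$

If $F$ has columns $f_i$, it follows that

$$\kappa J(d(T^*)-Z^*)J=(1-2\rho)^2\Psi+(1-2\rho)\sqrt\kappa\,(JF\bar U'^T+\bar UF'^TJ).$$

This is within $\tilde O(\rho+\sqrt\mu)\sqrt M$ of $\Psi$ in Frobenius norm. By (10), the last line of (6) holds.

Adding $N^{-10}Q\otimes Q'$ to $T^*$ gives a relatively interior point with inverse-polynomial slack. The ellipsoid method therefore finds a feasible point in polynomial time.

*Arbitrary feasible points.* Let $(T,Z)$ satisfy (6). By (10),

$$\langle d(T)-Z,\,J\Gamma J\rangle=\langle\kappa J(d(T)-Z)J,\,\Psi\rangle\ge(1-2\eta)M.$$

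We have $\|d(T)\|_1=\operatorname{tr}T\le2M$. By Lemma 1(c), removing $Z$ and then replacing $J\Gamma J$ by $\Gamma$ changes the left side by $o(\eta M)$.

Since $T$ is supported on the range of $Q\otimes Q'$, Lemma 4 gives

$$\langle d(T),\Gamma\rangle=\Big\langle T,\sum_iQD_iQ\otimes Q'D_i'Q'\Big\rangle=\sum_i\omega_i^TT\omega_i+\tilde O(\rho+\nu)M.$$

Hence $\sum_i\omega_i^TT\omega_i\ge(1-3\eta)M$. The numbers $1+\eta-\omega_i^TT\omega_i$ are nonnegative and sum to at most $4\eta M$. At most $4\sqrt\eta M$ of them exceed $\sqrt\eta$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 1

The computed operator $T$ is a function of $Y$, and relabeling the sets preserves their joint distribution with $Y$. Theorem 3 therefore implies that $\omega_1^TT\omega_1\ge1-\sqrt\eta$ with high probability. Assume this, drop the subscript 1, and put $\chi=\eta^{1/4}$.

Since $T^2\preceq(1+\eta)T$,

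$$\|T\omega-\omega\|^2\le1-(1-\eta)\,\omega^TT\omega=O(\chi^2).\tag{11}$$

For a unit vector $b\perp v'$, the partial trace constraint gives

$$(v\otimes b)^TT(v\otimes b)\le1+\eta-\omega^TT\omega=O(\chi^2).\tag{12}$$

Thus $\|T(v\otimes b)\|=O(\chi)$. Similarly, $\|T(a\otimes v')\|=O(\chi)$ for a unit vector $a\perp v$.

We will use an elementary perturbation bound. If a matrix is within $r<|c|$ of $c\,vv'^T$ in spectral norm, then its top singular vectors make angles with $v$ and $v'$ whose sines are at most $r/(|c|-r)$.

Let $G$ be the Gaussian matrix with covariance $T$. The matrices $\mathbb EGG^T$ and $\mathbb EG^TG$ are the partial traces of $T$. If $\sigma^2$ bounds their norms, then $\mathbb E\|G\|\le\sigma\sqrt{2\log2n}$ by [18, Thm. 4.1.1]. Hence $\mathbb E\|G\|\le2\sqrt L$. Decompose

$$G=\gamma\,T\omega/\sqrt{\omega^TT\omega}+G_0,$$

where $\gamma$ is standard normal and independent of $G_0$.

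By Jensen's inequality, $\mathbb E\|G_0\|\le2\sqrt L$. So with probability $N^{-O(1)}$, both $\|G_0\|\le4\sqrt L$ and $\gamma\ge30\sqrt L$. Among polynomially many trials, this happens at least once with high probability. In such a trial, (11) gives $\|G/\gamma-vv'^T\|\le1/6$, so both initial sines are at most $1/5$.

Suppose that the current vectors $a,b$ have sines at most $t\le1/5$. Expanding $a\otimes b$ and using (11) and (12),

$$\|T(a\otimes b)-c\,\omega\|\le(1+\eta)t^2+O(\chi),\qquad |c|\ge24/25.$$

The next sines are at most $t/2+O(\chi)$. After $\lceil L\rceil$ steps they are $O(\chi)$.

The nonzero entries of $v$ and $v'$ are $(1+o(1))/\sqrt k$. Thresholding therefore misclassifies $O(\chi^2k)=o(N_S)$ vertices of $V_1\cup V_2$. The same argument applies to $V_3\cup V_4$, and the theorem follows. ∎

## Appendix D: Proof of Theorem 2

The hypotheses imply $N_S^2\ge N$ and

$$(q/p)^3\le N^{1-\varepsilon}/N_S^2\le N^{-\varepsilon},\qquad L\le m\le N/L^2.\tag{13}$$

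*Part (a).* Put $\tau=q\rho(1-\rho)$, and draw a standard Gaussian vector $b\in\mathbb R^m$. For each multiple $\sigma$ of $N^{-4}$ in $[-1,1]$, generate a graph with edge probabilities

$$p/2+\tau\big(\langle z_j,z_l\rangle+\sigma\langle b,z_j+z_l\rangle\big),\tag{14}$$

truncated to $[0,1]$. Run the identification algorithm on each graph.

Let $\mathcal U\subset\mathbb R^N$ be the column space of the matrix with rows $z_j^T$. Declare $\mathcal H_1$ if some listed set is nonempty, has at most $2N_S$ vertices, and has an indicator with at least half of its squared norm in $\mathcal U$.

Under $\mathcal H_0$, the space $\mathcal U$ is uniformly random of dimension $o(N)$. A fixed vector passes this test with probability $e^{-\Omega(N)}$. There are $e^{o(N)}$ eligible sets, so the false alarm probability vanishes.

Under $\mathcal H_1$, let $y_0=\sqrt{\rho/(1-\rho)}$ and $\sigma_*=y_0/\langle b,\theta\rangle$. With high probability, $|\sigma_*|\le1$. First take $\delta=0$ and $\sigma=\sigma_*$. Since $\tau(y_j+y_0)(y_l+y_0)=qs_js_l$, expression (14) equals $p_{jl}+qs_js_l$, where

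$$p_{jl}=p/2+\tau\big(\langle z_j^\perp,z_l^\perp\rangle+\sigma_*\langle b,z_j^\perp+z_l^\perp\rangle-y_0^2\big).$$

This background is independent of $V_S=\{j:s_j=1\}$. With high probability, all its off-diagonal entries satisfy

$$|p_{jl}-p/2|=O(\tau\sqrt{mL})=O(p/\sqrt L).$$

The graph is then an instance of (1).

Now restore $\delta$ and round $\sigma_*$ to the grid. With high probability, each edge probability changes by $O(N^{-3})$, so the graph's conditional distribution changes by $o(1)$ in total variation. Some listed set therefore differs from $V_S$ in $o(N_S)$ vertices.

The vector $(\langle z_j,\theta\rangle)_j$ lies in $\mathcal U$, and it makes an angle $o(1)$ with $\mathbf 1_{V_S}$ because $\rho\to0$. That listed set passes the test.

*Part (b).* Let $h_t$ be the orthonormal Hermite polynomials, and let $c_t=(1-\delta^2)^{t/2}\,\mathbb Eh_t(y_1)$. Then $c_0=1$ and $c_1=c_2=0$.

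Given $\theta$, the degree-$t$ part of the likelihood ratio of one sample is $c_th_t(\langle\theta,z\rangle)$. The squared norm in question is therefore

$$\sum_{t_1+\dots+t_N\le D}\mathbb E\langle\theta,\theta'\rangle^{t_1+\dots+t_N}\prod_jc_{t_j}^2,\tag{15}$$

where $\theta'$ is an independent copy of $\theta$. For $t\le D$, we have $0\le\mathbb E\langle\theta,\theta'\rangle^t\le r^t$, with $r=\sqrt{D/m}$. Hence (15) lies between 1 and $\exp(N\sum_{t\ge3}c_t^2r^t)$.

For a standard normal $g$, the identity $\sqrt{t!}\,h_t(y)=\mathbb E(y+\mathrm ig)^t$ gives $|h_t(y)|\le(4\max\{1,|y|\})^t$. Since $|y_1|\le\rho^{-1/2}$ and $\mathbb Ey_1^2=1$, it follows that

$$c_t^2\le4\cdot16^t\rho^{2-t}\qquad(t\ge3).$$

Finally, $r/\rho\le2LN^{\varepsilon/4}q/p=o(1)$ by (13). The series is dominated by its first term, and

$$N\sum_{t\ge3}c_t^2r^t=O(Nr^3/\rho)=O(L^3N^{-\varepsilon/4})=o(1).\qquad∎$$
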